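# On the Outage Probability of Large Doubly Correlated MIMO Rayleigh Channels: An Asymptotically Exact Characterization at Bounded SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, McKay and Chen used a Painlevé V equation to describe the tails of the mutual information of IID Rayleigh MIMO channels. We consider Rayleigh channels with Kronecker correlation at both ends, where that equation is unavailable, and determine the outage probability with vanishing relative error, uniformly over all positive rates. We assume that the correlation matrices $R$ and $T$, with the SNR absorbed, have bounded spectral norms, and that $\operatorname{tr}R^2\operatorname{tr}T^2\to\infty$. Their spectra, their ranks and the ratio of the antenna numbers are otherwise arbitrary. Both the exponent and the constant prefactor are expressed through the unique positive solution of an algebraic system, which extends the fixed point equations for the ergodic rate. The proof combines Hörmander's $L^2$ estimate with an exact identity linking the two ends of the channel.

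## I. Introduction

On a quasi-static fading channel, the reliability of a multiple-input multiple-output (MIMO) link is governed by the outage probability, that is, the probability that the mutual information falls below the rate. When both arrays have of order $n$ antennas, the mean of the mutual information is of order $n$ while its variance stays bounded. Backing off from the ergodic rate by a fixed percentage therefore places the link of order $n$ standard deviations into the tail, beyond the reach of the central limit theorem.

For independent and identically distributed (IID) Rayleigh fading, this tail has been studied in two ways. Chen and McKay [2] expressed the moment generating function (MGF) through a Painlevé V equation. From it, Li, McKay and Chen [1] derived the cumulants to leading order in $n$ together with their first corrections, and constructed Edgeworth and saddle point approximations. Kazakopoulos et al. [3] obtained the large deviation exponent by a Coulomb fluid argument. Both approaches rely on the channel eigenvalues forming a Laguerre ensemble.

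That structure is lost when the antennas are correlated. For the Kronecker model, the asymptotic mean and variance were found in [4], and a central limit theorem was proved in [5]. Non-Gaussian fading at a fixed outage level is treated in [6]. The MGF has exact determinant representations [7], [8], whose size grows with the arrays. High signal-to-noise ratio (SNR) asymptotics for fixed arrays appear in [9]. None of these results gives the asymptotics of the tail for a large correlated array.

In this paper we determine those asymptotics at bounded SNR. We compute the cumulant generating function (CGF) on the whole negative axis with an additive error that tends to zero. This gives, for arbitrary Kronecker correlation, counterparts of both the leading terms and the first corrections of [1], summed over all cumulant orders. We then deduce the outage probability up to a factor $1+o(1)$. A single formula covers the Gaussian region below the mean, moderate and large deviations, and rates tending to zero.

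Several ingredients come from earlier work. Combining integration by parts with a Poincaré inequality is the method of [5]. Under the non-Gaussian tilted law we obtain that inequality from Hörmander's estimate, by an argument recorded in [10]. Rational spectral curves, and constant terms of the type found here, occur in Eynard's analysis of the two-matrix model [11], which assumes both the $1/n^2$ expansion and the rationality of the curve. The expression $\Xi$ in Section III comes from the same theory [12]. Here neither assumption is needed.

Section II gives the model and the results. Section III studies the algebraic system. Sections IV and V derive the leading term and the constant term of the CGF, and Section VI converts them into the tail distribution. The Appendix proves a log-concavity property.

## II. System Model and Main Results

Consider a link with $n_t$ transmit and $n_r$ receive antennas, and let $n=\max\{n_t,n_r\}$. The channel, known to the receiver, is
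$$H=R^{1/2}XT^{1/2},$$
where $X\in\mathbb C^{n_r\times n_t}$ has IID $\mathcal{CN}(0,1/n)$ entries. The matrices $R$ and $T$ are deterministic, nonzero and positive semidefinite. The SNR and any fixed precoder are absorbed into $T$. With Gaussian inputs, the mutual information and its CGF are
$$\mathcal I=\ln\det(I+HH^\dagger),\qquad \mathcal K(\lambda)=\ln E\,e^{\lambda\mathcal I}.$$
The model of [1] is $R=I$, $T=PI$, $n_t\ge n_r$. Throughout, we fix $K\geq1$ and assume
$$\|R\|\le K,\qquad \|T\|\le K.\tag{1}$$
Constants denoted by $C$ depend only on $K$.

By unitary invariance we take $R$ and $T$ diagonal, and we discard their zero eigenvalues. Write $A=R^{-1}=\operatorname{diag}(a_1,\dots,a_p)$ and $B=T^{-1}=\operatorname{diag}(b_1,\dots,b_q)$, where $p,q\le n$. For $\nu>0$, consider the following equations in the unknowns $U_i,\alpha_i,V_j,\beta_j,S$:
$$\frac{a_i}{U_i}+\frac1n\sum_j\frac{\beta_j}{U_iV_j+S}=1,\qquad \frac{b_j}{V_j}+\frac1n\sum_i\frac{\alpha_i}{U_iV_j+S}=1,\tag{2a}$$
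$$\frac1{\alpha_i}+\frac1n\sum_j\frac{S\beta_j}{(U_iV_j+S)^2}=1,\qquad \frac1{\beta_j}+\frac1n\sum_i\frac{S\alpha_i}{(U_iV_j+S)^2}=1,\tag{2b}$$
$$\frac\nu S+\frac1{n^2}\sum_{i,j}\frac{\alpha_i\beta_j}{(U_iV_j+S)^2}=1.\tag{2c}$$

**Proposition 1.** *System (2) has a unique positive solution, which is analytic in $(\nu,a,b)$. Define $\sigma^2(\nu)=\ln(S/\nu)$ and*
$$\mu(\nu)=\frac1n\sum_i\ln\frac{U_i}{a_i}+\frac1n\sum_j\ln\frac{V_j}{b_j}-\frac1{n^2}\sum_{i,j}\frac{\alpha_i\beta_j}{U_iV_j+S}+S-\nu-\nu\sigma^2(\nu).$$
*Both functions extend continuously to $\nu=0$. Moreover $\mu'=-\sigma^2<0$ and $\mu(\infty)=0$.*

To define the constant term, put $\tau_j=S/V_j$, $\tau=\max_j\tau_j$, $\rho=\min_iU_i$, and
$$\xi(w)=1-\frac1{nS}\sum_j\frac{\beta_j\tau_j^2}{(w-\tau_j)^2},\qquad \eta(w)=1-\frac1{nS}\sum_i\frac{\alpha_iw^2}{(w+U_i)^2}.$$
Let $\Gamma$ be the positively oriented circle $|w-\tau|^2=\tau(\tau+\rho)$. By Lemma 1 below, $\xi$ and $\eta$ have positive real parts on $\Gamma$. Using principal logarithms, set
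$$F(\nu)=-\frac{\sigma^2(\nu)}{12}-\frac1{24}\cdot\frac1{2\pi i}\oint_\Gamma\ln\eta\;d\ln\xi.\tag{3}$$

**Theorem 1.** *Assume (1).*

*(i) For $n\ge n_0(K)$ and all $\nu>0$,*
$$|\mathcal K'(-n\nu)-n\mu(\nu)|\le\frac{C}{n(1+\nu)^{5/4}}.$$

*(ii) As $n\to\infty$, uniformly in $R$, $T$ and $\nu>0$,*
$$\mathcal K(-n\nu)=-n^2\int_0^\nu\mu(r)\,dr+F(\nu)+o(1).\tag{4}$$

Our main result is the following, where $Q$ denotes the standard Gaussian tail function.

**Theorem 2.** *Assume (1), and let $N:=\operatorname{tr}R^2\operatorname{tr}T^2\to\infty$. For a rate $0<t<n\mu(0)$, let $\nu$ solve $n\mu(\nu)=t$, and put*
$$z=n\nu\sigma(\nu),\qquad I(t)=n^2\int_0^\nu r\,\sigma^2(r)\,dr.$$
*Then*
$$\boxed{\;\Pr(\mathcal I\le t)=(1+o(1))\;Q(z)\,e^{z^2/2}\;e^{-I(t)+F(\nu)}\;}\tag{5}$$
*and the density of $\mathcal I$ at $t$ is $(1+o(1))\,e^{-I(t)+F(\nu)}/\sqrt{2\pi\sigma^2(\nu)}$. For $t\ge n\mu(0)$,*
$$\Pr(\mathcal I\le t)=(1+o(1))\,Q\big((n\mu(0)-t)/\sigma(0)\big).$$
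*The errors are uniform in $t$, $R$, $T$ and the antenna numbers.*

*Remark 1.* As $\nu\to0$, system (2) reduces to the fixed point equations of [4], [5], and $n\mu(0)$ and $\sigma^2(0)$ are the mean and variance found there. By uniqueness, equal eigenvalues share the same unknowns. The size of the system thus depends only on the number of distinct eigenvalues.

*Remark 2.* A saddle point formula built from the leading term of the CGF alone is in error by the factor $e^{F(\nu)}$. Formula (3) can be checked against [1]. For square IID channels, the coefficients of $\nu,\nu^2,\nu^3$ in $F$ begin with $-P^3/3$, $5P^4/4$ and $-3P^5$. These match the corrections $P^3/(3n)$, $5P^4/(2n^2)$ and $18P^5/n^3$ found there for the first three cumulants.

## III. The Spectral Curve

Every construction below has a counterpart with the transmitter and receiver exchanged, which we mark with a tilde. Put $\vartheta=K^2/(1+K^2)$. This section remains valid if the weights $1/n$ in the sums over $i$ and $j$ are replaced by positive weights of total at most one on each side. The solution is then also analytic in the weights.

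### A. Parametrization

Consider any positive solution of (2). Comparing (2a) with (2b) gives $1\le\alpha_i\le U_i/a_i$ and $1\le\beta_j\le V_j/b_j$. Hence (2a) gives $U_i-a_i\le\frac1n\sum_j\beta_j/V_j\le\|T\|$, and the sums in (2a) are at most $\vartheta$.

In (2c), replace $U_i$ by its minimum in one factor of the denominator, and $V_j$ by its minimum in the other. The double sum is then bounded by a product of two sums from (2a). Thus
$$1\le\alpha_i\le\frac{U_i}{a_i}\le1+K^2,\qquad U_i-a_i\le\|T\|,\qquad 1<\frac S\nu\le1+K^2.\tag{6}$$
Equations (2b) and (2c) also give
$$S-\nu=\frac1n\sum_i(\alpha_i-1)=\frac1n\sum_j(\beta_j-1).\tag{7}$$

With $\tilde w=-S/w$, define the *spectral curve*
$$x(w)=w+\frac1n\sum_j\frac{\beta_j}{V_j+\tilde w},\qquad y(w)=\tilde w+\frac1n\sum_i\frac{\alpha_i}{U_i+w}.$$
On the curve, a prime denotes $d/dw$. We have $\xi=x'$ and $\eta=dy/d\tilde w=w^2y'/S$. Equations (2a) and (2b) state that
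$$x=-a_i,\ \ \alpha_i\xi=1\ \text{ at }w=-U_i;\qquad y=-b_j,\ \ \beta_j\eta=1\ \text{ at }\tilde w=-V_j.\tag{8}$$
Also $x(0)=0$. By (7), $x'(0)=(\nu-q/n)/S$, and $wy\to p/n-\nu$ as $w\to\infty$.

**Lemma 1.** *We have $|\xi-1|\le\vartheta$ on and outside $\Gamma$, and $|\eta-1|\le\vartheta$ on and inside $\Gamma$.*

*Proof.* For $\tau_*,\rho_*>0$, the inequalities
$$|w|^2\le\tau_*(2\Re w+\rho_*),\qquad \frac{\tau_*^2}{|w-\tau_*|^2}\ge\frac{\tau_*}{\tau_*+\rho_*},\qquad \frac{|w|^2}{|w+\rho_*|^2}\le\frac{\tau_*}{\tau_*+\rho_*}$$
are equivalent. They define a disc that grows with $\tau_*$ and $\rho_*$, and whose boundary for $(\tau,\rho)$ is $\Gamma$. In the respective regions, therefore,
$$|\xi-1|\le\frac1{nS}\sum_j\frac{\beta_j\tau_j}{\tau_j+\rho},\qquad |\eta-1|\le\frac1{nS}\sum_i\frac{\alpha_i\tau}{\tau+U_i}.$$
Both right-hand sides are sums appearing in (2a). ∎

### B. Dependence on the Tilt

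Let a dot denote any solution of the linearization of (2), with $a$ and $b$ fixed. The differential $(\dot yx'-\dot xy')\,dw$ is unchanged by parameter-dependent changes of coordinate. The $i$th term of $y$ contributes
$$\frac1n\left[\frac{\dot\alpha_ix'}{w+U_i}+\frac{\alpha_i(\dot x-\dot U_ix')}{(w+U_i)^2}\right]dw.$$
This is regular at $-U_i$, because the variations of $x(-U_i)$ and $\alpha_ix'(-U_i)$ vanish by (8). By symmetry there is no pole at $\tau_j$. The poles at $0$ and $\infty$ are at most simple, and $wy\to p/n-\nu$ fixes the residue. Hence
$$\dot yx'-\dot xy'=-\dot\nu/w.\tag{9}$$

By Lemma 1, $u=\dot y/y'$ is analytic inside $\Gamma$, with $u(0)=0$ and $u'(0)=-\dot S/S$. Likewise $v=\dot x/x'$ is analytic and bounded outside $\Gamma$. Equation (9) reads
$$u-v=h,\qquad h:=-\frac{\dot\nu}{wx'y'}=-\frac{\dot\nu\,w}{S\xi\eta}.\tag{10}$$
Linearizing (8) gives
$$\dot U_i=v(-U_i),\qquad \dot\alpha_i/\alpha_i=-v'(-U_i).\tag{11}$$

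*Proof of Proposition 1.* If $\dot\nu=0$, then $u$ and $v$ join to form a bounded entire function vanishing at $0$. So $u=v=0$, and the whole variation vanishes by (11) and its counterpart. Every positive solution is therefore nondegenerate.

Replace $a$ by $a/\theta$, and use the unknowns $U_i/a_i,V_j/b_j,\alpha_i,\beta_j,S/\nu$. The system is analytic in $\theta\in[0,1]$. At $\theta=0$ it has one solution, in which all unknowns equal one, and this solution is nondegenerate. By (6), positive solutions remain in a compact subset of the positive orthant. The implicit function theorem shows that their number is constant in $\theta$, and gives analyticity.

By (2a), $\mu$ is the value at the solution of
$$\begin{aligned}&\frac1n\sum_i\Big[\ln\frac{U_i}{a_i}-\alpha_i\Big(1-\frac{a_i}{U_i}\Big)\Big]+\frac1n\sum_j\Big[\ln\frac{V_j}{b_j}-\beta_j\Big(1-\frac{b_j}{V_j}\Big)\Big]\\&\qquad+\frac1{n^2}\sum_{i,j}\frac{\alpha_i\beta_j}{U_iV_j+S}+S-\nu-\nu\ln\frac S\nu.\end{aligned}$$
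System (2) says that this expression is stationary in all the unknowns. Thus
$$\partial_\nu\mu=-\sigma^2,\qquad n\,\partial_{b_j}\mu=\beta_j/V_j-1/b_j.\tag{12}$$
As $\nu\to\infty$, (2) and (6) show that $U_i/a_i,V_j/b_j,\alpha_i,\beta_j$ are $1+O(1/\nu)$, and that $S/\nu=1+O(\nu^{-2})$. So $\mu\to0$.

Finally, the map
$$(\delta,\tilde\delta)\mapsto\Big(\frac1n\sum_j\frac1{b_j+\tilde\delta},\ \frac1n\sum_i\frac1{a_i+\delta}\Big)$$
is a $\vartheta$-contraction of $(0,K]^2$ in logarithmic coordinates. Let $(\delta,\tilde\delta)$ be its fixed point. As $\nu\to0$, (2b) gives $\alpha_i,\beta_j=1+O(\nu)$. By (2a), the pair $(\frac1n\sum_j V_j^{-1},\frac1n\sum_i U_i^{-1})$ is then fixed by the map up to factors $1+O(\nu)$. Hence
$$U_i=(a_i+\delta)(1+O(\nu)),\qquad V_j=(b_j+\tilde\delta)(1+O(\nu)),\tag{13}$$
with constants depending only on $K$. Together with (2c), this gives continuity at $0$. ∎

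From now on a dot denotes $\partial_\nu$.

**Lemma 2.** *If $|\nu_1-\nu|/(1+\nu)\to0$, then $\sigma(\nu_1)/\sigma(\nu)\to1$, uniformly under (1).*

*Proof.* By (2c) and (6), it suffices to show that $\alpha_i$, $\beta_j$ and $U_iV_j+S$ change by factors $1+o(1)$. Pass to a subsequence. The cases $\nu\to\infty$ and $\nu\to0$ follow from the preceding proof.

Otherwise $\nu$ stays in a compact subset of $(0,\infty)$. By (10), $u/w$ inside $\Gamma$ and $v/w$ outside $\Gamma$ equal the Cauchy integral of the bounded function $h/w$. Since $\tau/\rho\le SK^2$, the length of $\Gamma$ is at most a constant times both $\rho$ and $\operatorname{dist}(0,\Gamma)$. Also $\operatorname{dist}(-U_i,\Gamma)\ge U_i/2$. Hence $\dot S/S$ is bounded, and by (11) so are $\dot U_i/U_i$ and $\dot\alpha_i/\alpha_i$. The other unknowns follow by symmetry. ∎

For meromorphic functions write $f^\sharp=f''/f'$, and define
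$$\Xi(f_1,f_2)=\frac{f_1^\sharp f_2^\sharp-(f_1^\sharp)'-(f_2^\sharp)'}{24f_1'f_2'}.$$

**Lemma 3.** *We have $F(0+)=0$ and*
$$\dot F=\frac1{12\nu}+\frac1{2\pi i}\oint_\Gamma\Xi(x,y)\frac{dw}w.\tag{14}$$

*Proof.* Let $\mathcal J=\frac1{2\pi i}\oint_\Gamma\ln\eta\,d\ln\xi$. As $\nu\to0$, use the variable $\zeta=w/\sqrt S$. By (13), $\Gamma$ tends to a circle centred at $0$, while $\xi\to1-\tilde\gamma\zeta^{-2}$ and $\eta\to1-\gamma\zeta^2$, where $\gamma=\frac1n\sum_i(a_i+\delta)^{-2}$. Thus $\mathcal J\to2\ln(1-\gamma\tilde\gamma)=-2\sigma^2(0)$, and $F\to0$.

Next, $\dot\xi/\xi=v'+vx^\sharp$ and $\dot\eta/\eta=u'+uy^\sharp-\dot S/S$. The functions $x^\sharp$, $\dot\xi/(w\xi)$ and $v'x^\sharp$ are analytic outside $\Gamma$ and $O(w^{-2})$, so their integrals vanish. Therefore
$$2\pi i\,\dot{\mathcal J}=\oint\Big(\frac{\dot\eta}\eta\frac{\xi'}\xi-\frac{\dot\xi}\xi\frac{\eta'}\eta\Big)dw=\oint\big[h'(x^\sharp+y^\sharp)+hx^\sharp y^\sharp-u'y^\sharp\big]dw.$$
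The only pole of $u'y^\sharp$ inside $\Gamma$ is at $0$, with residue $2\dot S/S$. Integrating by parts gives
$$\dot{\mathcal J}=-\frac{2\dot S}S-\frac{24}{2\pi i}\oint\Xi(x,y)\frac{dw}w.$$
Substitution in (3) proves (14). ∎

### C. A Conformal Change of Variable

For any $x$ and $y$, define
$$s=x-\frac1n\sum_j\frac1{y+b_j},\qquad \tilde s=y-\frac1n\sum_i\frac1{x+a_i}.\tag{15}$$
We examine $s$ on the curve. The function $y+b_j$ vanishes at $\tau_j$. It also passes from positive to negative values on the interval immediately to the left of each distinct pole $-U_i$. Counting degrees shows that these are all its zeros, and that they are simple. By (8), the poles at $\tau_j$ cancel in $s$. Since $s(0)=0$,
$$s(w)=w-\sum_km_k\frac{z_kw}{w+z_k},\qquad m_k>0,\quad z_k>1/K.$$
Expanding (15) at $0$ and $\infty$ gives $s'(0)=\nu/S$ and
$$\sum_km_k=1-\frac\nu S\le\vartheta,\qquad \sum_km_kz_k=\frac1n\sum_j\Big(\frac1{b_j}-\frac{\beta_j}{V_j}\Big)\le\|T\|.$$

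Put $\vartheta_1=(1+\vartheta)/2$. Let $\mathcal D$ be the $c_0$-neighbourhood of the sector $|\arg\zeta|\le\pi/2+\arcsin\vartheta_1$. Choose $c_0=c_0(K)$ so small that
$$|\zeta+\ell|\ge(|\zeta|+\ell)/C\qquad(\zeta\in\mathcal D,\ \ell\ge1/K).\tag{16}$$
Write $\mathbb H_k=\{\Re w>-kc\}$. If $c=c(K)\le c_0/16$ is small enough, then
$$|s'-1|\le\vartheta_1,\qquad |s-w|\le C\|T\|\qquad\text{on }\mathbb H_4.\tag{17}$$
In particular $s$ is injective there, and $|s-w|\le\vartheta_1|w|$. So $s$ maps the right half-plane into the sector, and maps $\mathbb H_4$ to within $c_0/2$ of it. It maps $(0,\infty)$ onto itself. The same statements hold for $\tilde s$ as a function of $\tilde w$.

## IV. The CGF to Leading Order

In this section and the next, expectations refer to the law tilted by $e^{-n\nu\mathcal I}$. Thus $\mathcal K'(-n\nu)=E\mathcal I$. We write $\langle M\rangle=\frac1n\operatorname{tr}M$. Removing the hat from a random quantity denotes its mean. Covariances are bilinear, and $\operatorname{Var}f=E|f-Ef|^2$.

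### A. Concentration Under the Tilt

We use Hörmander's estimate in the form [10, Eq. (10)]. If a probability density on $\mathbb C^d$ is proportional to $e^{-\varphi}$, and the complex Hessian of $\varphi$ is at least $nI$, then
$$E|f-\Pi f|^2\le n^{-1}E|\bar\partial f|^2,$$
where $\Pi$ is the orthogonal projection onto entire functions.

By the Cauchy–Binet formula, $\det(I+HH^\dagger)$ is a sum of squared moduli of polynomials in $X$. So $\mathcal I$ is plurisubharmonic, and the estimate applies to $\varphi=n\|X\|_F^2+n\nu\mathcal I$. If $f$ is invariant under $X\mapsto e^{i\theta}X$, then so is $\Pi f$, which must be constant. For such $f$,
$$\operatorname{Var}f\le n^{-1}E|\bar\partial_Xf|^2.\tag{18}$$

Let $Z=XT^{1/2}$ and $L=A+ZZ^\dagger$, so that $\mathcal I=\ln\det L-\ln\det A$. The density of $Z$ is proportional to $e^{-n\operatorname{tr}ZBZ^\dagger}(\det L)^{-n\nu}$. Integration by parts along the vector field $Z$ gives
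$$E\langle XX^\dagger\rangle+\nu E\langle Z^\dagger L^{-1}Z\rangle=pq/n^2\le1.\tag{19}$$

Put $G(\zeta)=(\zeta+L)^{-1}$, $D=(x+A)^{-1}$, $\tilde D=(y+B)^{-1}$, and
$$\hat g(\zeta)=\langle G(\zeta)\rangle,\qquad \hat\Theta(\zeta)=\langle G(\zeta)DZ\tilde DZ^\dagger\rangle.$$
Their gradients with respect to $\bar Z$ are $-G^2Z/n$ and $GDZ\tilde D(I-Z^\dagger GZ)/n$. For $\zeta\in\mathcal D$, (16) gives $\|G\|\le C/(1+|\zeta|)$ and $\|GL\|\le C$. Since $\|L^{-1/2}Z\|\le1$, the matrices $GZ$ and $Z^\dagger GZ$ are also bounded. For $\zeta,x,y\in\mathcal D$, (18) and (19) now yield
$$\operatorname{Var}\hat g\le\frac C{n^2(1+\nu)},\qquad |\Theta|+n\sqrt{\operatorname{Var}\hat\Theta}\le\frac C{(1+|\zeta|)(1+|x|)(1+|y|)}.\tag{20}$$

### B. An Identity Linking the Two Ends

Here $x$ and $y$ are arbitrary, apart from the poles of $D$ and $\tilde D$. With $s,\tilde s$ as in (15), define
$$\hat{\mathcal E}(x,y)=-s\tilde s-\nu\big(1-\hat\Theta(0)\big).$$

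**Lemma 4.** *Let $\zeta\in\mathcal D$, and let $\partial_W$ be the holomorphic derivative in $Z$ along $W=G(\zeta)DZ\tilde D$. For smooth $\Upsilon$ that grows polynomially together with its gradient,*
$$E\Big[\Upsilon\Big\{\big(\zeta\hat g(\zeta)-\zeta y-\nu\big)\big(1-\hat\Theta(\zeta)\big)-\hat{\mathcal E}+(\zeta-s)\big(\zeta\langle G(\zeta)D\rangle+\tilde s\big)\Big\}\Big]=-\frac\zeta{n^2}E\,\partial_W\Upsilon.\tag{21}$$

*Proof.* Integration by parts shows that $-n^{-2}E\,\partial_W\Upsilon$ equals
$$E\Big[\Upsilon\Big\{\langle GD\rangle\langle\tilde D\rangle-\hat g\hat\Theta-\langle GDZ\tilde DBZ^\dagger\rangle-\nu\langle L^{-1}GDZ\tilde DZ^\dagger\rangle\Big\}\Big].$$
Multiply by $\zeta$, and substitute $\tilde DB=I-y\tilde D$, $\zeta L^{-1}G=L^{-1}-G$ and $\langle GDZZ^\dagger\rangle=\langle D\rangle-\hat g-(\zeta-x)\langle GD\rangle$. ∎

The counterpart of (21) is obtained from the channel $H^{\mathsf T}$. The quantity
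$$\hat\Theta(0)=\langle DH\tilde DH^\dagger(I+HH^\dagger)^{-1}\rangle$$
is unchanged by this exchange, and hence so is $\hat{\mathcal E}$. Define
$$\varepsilon=g(s)-y-\nu/s,\qquad \hat{\mathcal B}=s\big(1-\hat\Theta(s)\big),\qquad \chi=\operatorname{cov}\big(\hat g(s),\hat{\mathcal B}\big).$$
Taking $\zeta=s$ and $\Upsilon=1$ in (21), and doing the same at the other end, gives
$$\mathcal E=\varepsilon\mathcal B+\chi=\tilde\varepsilon\tilde{\mathcal B}+\tilde\chi.\tag{22}$$

### C. Stability

Evaluate $\varepsilon$ on the spectral curve. It is analytic on $\mathbb H_4$, because the poles of $y$ and $\nu/s$ at $0$ cancel. Similarly, $\tilde\varepsilon$ is analytic for $\tilde w\in\mathbb H_4$, a region containing the left half of the $w$-plane. We will show that (22) nearly joins these two errors into a holomorphic differential on the sphere, which forces both to be small.

**Proposition 2.** *For $n\ge n_0(K)$ and $w\in\mathbb H_1$,*
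$$|\varepsilon(w)|\le Cn^{-2}(1+\nu)^{-5/4}(1+|w|)^{-9/8}.$$

*Proof.* Let $\varepsilon_*$ be the larger of $\sup_{\mathbb H_1}(1+|w|)^{9/8}|\varepsilon|$ and its counterpart.

*Step 1: a preliminary bound.* By (7),
$$\begin{aligned}\varepsilon={}&-E\langle(s+A)^{-1}ZZ^\dagger G(s)\rangle+\frac1n\sum_i\Big[\frac1{s+a_i}-\frac1{w+U_i}\Big]\\&+\frac1{nw}\sum_i\frac{(\alpha_i-1)U_i}{w+U_i}+\frac\nu w-\frac\nu s.\end{aligned}$$
Apply (6), (17) and (19) for $|w|\ge c$, and the maximum principle for $|w|<c$. This gives
$$|\varepsilon|\le C(1+\nu)\|T\|(1+|w|)^{-2}\qquad\text{on }\mathbb H_4.\tag{23}$$

*Step 2: choice of a contour.* On the strip $-4c<\Re w<-c$ we have $\Re\tilde w>0$, $\Re y>0$ and $\Re x>-4c$. Thus $x,y,s,\tilde s$ all lie within $c_0/2$ of the sector. Also $|x-w|,|y-\tilde w|\le C$. By (20), $|\mathcal B/s-1|\le C|w|^{-2}$.

The analytic functions on the strip that obey this bound form a compact family under uniform convergence on $-3c\le\Re w\le-2c$. Each has finitely many zeros there, so it is bounded away from zero on some vertical line. By compactness, this substrip contains a vertical line $\mathcal L$ on which
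$$|\mathcal B|\ge|w|/C.$$

*Step 3: the mismatch on $\mathcal L$.* Put $\Delta=\tilde\chi-\chi$, so that (22) reads $\varepsilon\mathcal B-\tilde\varepsilon\tilde{\mathcal B}=\Delta$. This holds off the curve as well. Let $\partial$ denote differentiation in $y$ at fixed $s$. Since $\partial\varepsilon=-1$,
$$-\mathcal B+\varepsilon\,\partial\mathcal B-\tilde{\mathcal B}\,\partial\tilde\varepsilon-\tilde\varepsilon\,\partial\tilde{\mathcal B}=\partial\Delta.$$
Since $\tilde\varepsilon+x$ is a function of $\tilde s$, on the curve we have
$$\tilde s'\,\partial\tilde\varepsilon-\tilde\varepsilon'\,\partial\tilde s=x'\,\partial\tilde s-\tilde s'\,\partial x=s'.$$
Eliminating $\partial\tilde\varepsilon$, we find that $J:=\varepsilon s'+\tilde\varepsilon\tilde s'$ satisfies
$$\mathcal BJ=\Delta s'-\tilde\varepsilon\Big[\tilde{\mathcal B}\,\tilde\varepsilon'\,\partial\tilde s+\tilde s'\big(\partial\Delta-\varepsilon\,\partial\mathcal B+\tilde\varepsilon\,\partial\tilde{\mathcal B}\big)\Big].\tag{24}$$

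Moving $y$ by a small constant at fixed $s$ keeps all arguments in $\mathcal D$. So (20) and Cauchy's estimate give, on $\mathcal L$,
$$|\Delta|+|\partial\Delta|\le\frac C{n^2\sqrt{1+\nu}\,(|w|+S)},\qquad |\partial\tilde s|+|\partial\mathcal B|+|\partial\tilde{\mathcal B}|\le C,$$
$$|\tilde{\mathcal B}|\le C|\tilde w|,\qquad |\tilde s'|\le\frac{C|\tilde w|}{|w|},\qquad |\tilde\varepsilon|\le\frac{\varepsilon_*}{1+|\tilde w|},\qquad |\tilde\varepsilon'|\le\frac{C\varepsilon_*}{|w|}.$$
Moreover $|\varepsilon|=|\Delta+\tilde\varepsilon\tilde{\mathcal B}|/|\mathcal B|\le C(\varepsilon_*+n^{-2})$. Since $|w|+S\ge|w|^{1/4}(1+\nu)^{3/4}/C$, equation (24) implies
$$|J|\le CM|w|^{-5/4},\qquad M:=n^{-2}(1+\nu)^{-5/4}+\varepsilon_*(\varepsilon_*+n^{-2}).$$

*Step 4: separation of the two ends.* The function $\varepsilon s'$ is analytic to the right of $\mathcal L$, and $\tilde\varepsilon\tilde s'$ is analytic to its left. Both are $O(w^{-2})$. Orient $\mathcal L$ upwards. Then $\int_{\mathcal L}J\,d\zeta=0$, and for $w\in\mathbb H_1$,
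$$\varepsilon s'=\frac1{2\pi i}\int_{\mathcal L}\frac{J(\zeta)\,d\zeta}{w-\zeta}=\frac1{2\pi iw}\int_{\mathcal L}\frac{\zeta J(\zeta)\,d\zeta}{w-\zeta}.\tag{25}$$
Use the first form for $|w|\le1$ and the second otherwise. We obtain $|\varepsilon|\le CM(1+|w|)^{-5/4}\ln(2+|w|)$. The same argument applies at the other end, so $\varepsilon_*\le C_1M$.

For large $n$, it follows that $\varepsilon_*\le1/(4C_1)$ implies
$$\varepsilon_*\le2C_1n^{-2}(1+\nu)^{-5/4}<1/(4C_1).$$
Replace $(R,T)$ by $(\theta R,\theta T)$, with $0<\theta\le1$. By (23), $\varepsilon_*$ is continuous in $\theta$ and tends to zero with $\theta$. The smaller bound therefore persists up to $\theta=1$. ∎

*Proof of Theorem 1(i).* We have
$$\frac{E\mathcal I}n=\int_0^\infty\big[\langle(s+A)^{-1}\rangle-g(s)\big]ds=m(\nu)-\int_0^\infty\varepsilon\,ds,$$
where $m(\nu)=\int_0^\infty[\langle(s+A)^{-1}\rangle-y-\nu/s]\,ds$ is taken along the curve. By (9) and (15),
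$$\dot ys'-\dot sy'=-1/w.\tag{26}$$
At fixed $s$, the $\nu$-derivative of $y+\nu/s$ is therefore $\frac d{ds}\ln(s/w)$. The function $\ln(s/w)$ is bounded, equals $-\sigma^2$ at $0$, and vanishes at $\infty$. Hence $\dot m=-\sigma^2$.

As $\nu\to\infty$, we have $E\mathcal I\to0$, and Proposition 2 gives $m\to0$. So $m=\mu$, and the claim follows from Proposition 2. ∎

## V. The Finite-Antenna Correction

Define the remainder $\mathcal R(\nu)=\mathcal K(-n\nu)+n^2\int_0^\nu\mu(r)\,dr$. We have shown that
$$\mathcal R(0)=0,\qquad \dot{\mathcal R}=n^2\int_0^\infty\varepsilon\,ds,\qquad |\dot{\mathcal R}|\le C(1+\nu)^{-5/4}.\tag{27}$$

### A. Finitely Many Distinct Eigenvalues

**Proposition 3.** *Let $n\to\infty$. Suppose that $A$ and $B$ have fixed distinct eigenvalues $a_1<\dots<a_{p_0}$ and $b_1<\dots<b_{q_0}$, whose multiplicities divided by $n$ have positive limits. Then $\mathcal R(\nu)-F(\nu)\to0$ for every $\nu>0$.*

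*Proof.* The spectral curve and $F$ converge to those of the limiting weights. By (27) and Lemma 3, it suffices to show that $\dot{\mathcal R}$ converges to the right side of (14) for almost every $\nu$. We exclude $\nu=\lim p/n$ and $\nu=\lim q/n$.

As a function of $(x,y)$, $\hat\Theta(\zeta)$ lies in the finite-dimensional space $\mathcal V$ spanned by the functions $(x+a_i)^{-1}(y+b_j)^{-1}$. By (20), Proposition 2 and Montel's theorem, we may pass to a subsequence along which $n^2\varepsilon$ and $n^2\tilde\varepsilon$ converge on the curve, as do all means and rescaled covariances below. In Steps 1–3 the symbols denote these limits. In particular $\mathcal E=\varepsilon\mathcal B$, and $\varepsilon$ vanishes on the curve.

*Step 1: the singular points of the curve.* The rational functions $x(w)$ and $y(w)$ have degrees $q_0+1$ and $p_0+1$. The point $(\infty,0)$ has the single, unramified preimage $w=\infty$. The parametrization is thus birational onto an irreducible curve in $\mathbb P^1\times\mathbb P^1$ of bidegree $(p_0+1,q_0+1)$. The polynomial
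$$\mathcal P=\mathcal E\prod_{i\le p_0}(x+a_i)\prod_{j\le q_0}(y+b_j)$$
has this bidegree and vanishes on the curve, so it is the defining polynomial. By the genus formula, the delta invariants of the singular points sum to $p_0q_0$.

Set $a_{p_0+1}=b_{q_0+1}=\infty$. By Lemma 1, $x$ increases on $w\le-\rho$. This part of the curve contains a graph $y=Y_i(x)$ over each interval $(-a_{i+1},-a_i)$. The graph runs from $+\infty$ to $-\infty$, or from $0$ to $-\infty$ if $i=p_0$. Symmetrically, the part $w>0$ contains graphs $x=X_j(y)$ over $(-b_{j+1},-b_j)$.

Take a subinterval on which $Y_i$ runs from $-b_j$ to $-b_{j+1}$ and stays between them. There $X_j(Y_i(x))-x$ changes sign, so the two graphs meet. This produces $p_0q_0$ distinct singular points, each with at least two branches. They are therefore all the singular points, and each is an ordinary node with one positive and one negative preimage.

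*Step 2: a differential determined by the nodes.* Fix a generic $w_1\in\mathbb H_1$, with values $x_1,y_1,s_1$ on the curve. Taking $\zeta=s_1$ and $\Upsilon=1$ in (21) gives
$$s_1(y_1-y)(1-\Theta(s_1))=\mathcal E+(s-s_1)\big(s_1E\langle G(s_1)D\rangle+y-\langle D\rangle\big).$$
Eliminating $E\langle G(s_1)D\rangle$ by means of the case $y=y_1$, we obtain
$$\frac{s(1-\Theta(s_1))}{s-s_1}=-\Theta(s_1)+\frac{\mathcal E(x,y_1)}{(x-x_1)(y-y_1)}-\frac{\mathcal E(x,y)}{(s-s_1)(y-y_1)}.\tag{28}$$

Now let $\Upsilon$ be $\langle\ln(s_1+L)\rangle$ minus its mean, and write $f^\circ=\lim n^2E[\Upsilon\hat f]$. The $\bar\partial$-gradients of $\Upsilon$ and $\hat g-g$ are bounded pointwise by $Cn^{-1/2}$. Applying (18) to these functions and their squares shows that their $L^4$ norms are $O(1/n)$. Hence $E[\Upsilon(\hat g-g)(\hat{\mathcal B}-\mathcal B)]=O(n^{-3})$, with centring at the finite-$n$ means.

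For $\zeta=s$ we have $\partial_W\Upsilon=(\hat\Theta(s_1)-\hat\Theta(s))/(s-s_1)$. Thus (21) and (28) give
$$\mathcal N=\Big(g^\circ(s)+\frac1{s-s_1}\Big)\mathcal B+\varepsilon\mathcal B^\circ+\frac{\mathcal E}{(s-s_1)(y-y_1)},\tag{29}$$
where
$$\mathcal N:=\mathcal E^\circ-\Theta(s_1)+\frac{\mathcal E(x,y_1)}{(x-x_1)(y-y_1)},\qquad \mathcal E^\circ-\Theta(s_1)\in\mathcal V.$$

On the curve $\mathcal B=-\partial\mathcal E$, so that
$$\kappa:=\frac{dy}{\mathcal E_x}=-\frac{dx}{\mathcal E_y}=\frac{ds}{\mathcal B}=-\frac{d\tilde s}{\tilde{\mathcal B}}.\tag{30}$$
By (29), the rational differential $\mathcal N\kappa$ equals $(g^\circ(s)+(s-s_1)^{-1})\,ds$ on $\mathbb H_1$. Its only pole there is simple, at $w_1$, with residue one. Since $\kappa$ has simple poles at both preimages of a node, regularity at the positive preimage forces $\mathcal N$ to vanish at the node. So $\mathcal N\kappa$ is also regular at the negative preimage.

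For the other points, write $\mathcal N\kappa=\mathcal N_1\,dy/\mathcal P_x$. The numerator $\mathcal N_1$ is a polynomial of degree at most $p_0$ in $x$, is $O(y^{q_0-1})$ at infinity, and has only a simple pole at $y=y_1$. At preimages of $y_1$ other than $w_1$, that pole is cancelled by the factor $\mathcal E(x,y_1)$. By the adjunction formula, numerators with growth $x^{p_0-1}y^{q_0-1}$ give differentials regular at all smooth points. The only remaining possibility is a simple pole where $x=\infty$, and outside $\mathbb H_1$ this means $w=\infty$. Consequently
$$\mathcal N\kappa=\frac{dw}{w-w_1}.\tag{31}$$

*Step 3: the covariance.* For fixed generic $y$, partial fractions in $x$ and (31) give
$$\frac{\mathcal N}{\mathcal E}=\sum_{\zeta:\,y(\zeta)=y}\frac1{(\zeta-w_1)\,y'(\zeta)\,(x-x(\zeta))}.$$
At these points $x-x(\zeta)=s-s(\zeta)$. Divide (29) by $\mathcal E=\varepsilon\mathcal B$, and use (31) once more. The result is
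$$\frac{\mathcal B^\circ}{\mathcal B}=-\sum\operatorname{Res}\frac{d\zeta}{(\zeta-w_1)(s(\zeta)-s)(y(\zeta)-y)}.\tag{32}$$
The sum runs over $\zeta=w_1$, the root of $s(\zeta)=s$ in $\mathbb H_1$, and all roots of $y(\zeta)=y$.

The Taylor expansion
$$\frac{f'(w)\,\epsilon}{f(w+\epsilon)-f(w)}=1-\frac{f^\sharp}2\epsilon+\frac{(f^\sharp)^2-2(f^\sharp)'}{12}\epsilon^2+\frac{f^\sharp(f^\sharp)'-(f^\sharp)''}{24}\epsilon^3+\cdots$$
shows that
$$\operatorname*{Res}_{\zeta=w}\frac{d\zeta}{(\zeta-w)^2(f_1(\zeta)-f_1(w))(f_2(\zeta)-f_2(w))}=\Xi(f_1,f_2)'(w).\tag{33}$$
For $(f_1,f_2)=(x,y)$, let $\Sigma_x$ and $\Sigma_y$ be the sums of the residues of this differential at the other roots of $x(\zeta)=x(w)$ and $y(\zeta)=y(w)$, respectively. The residue theorem gives $\Sigma_x+\Sigma_y=-\Xi(x,y)'$.

In (32), take $(x,y)$ near the curve point with generic parameter $w$, and take $w_1$ near $w$. Enclose the three poles near $w$ in a small circle. Differentiate in $w_1$, then let these poles merge. Since $\partial_{w_1}\langle\ln(s_1+L)\rangle=s'(w_1)\hat g(s_1)$, we obtain
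$$\frac{s'}{\mathcal B}\lim n^2\chi=-\Xi(s,y)'-\Sigma_y.\tag{34}$$
The counterpart of (34) has the same form in the coordinate $w$, because $d\zeta\,dw/(\zeta-w)^2$ is Möbius invariant.

*Step 4: integration.* Let $\omega=\lim n^2\varepsilon s'$ and $\tilde\omega=\lim n^2\tilde\varepsilon\tilde s'$, with the errors evaluated on the $n$th curve. Multiply (22) by $n^2$ and pass to the limit. By (30) and (34), on $-c<\Re w<0$,
$$\omega+\tilde\omega=\big[\mathcal Y+\Xi(\tilde s,x)\big]',\qquad \mathcal Y:=\Xi(s,y)-\Xi(x,y).$$
Cauchy's formula, as in (25), identifies $\omega$ with the sum of the principal parts of the right side in $\Re w<0$. Therefore
$$\lim\dot{\mathcal R}=\int_0^\infty\omega\,dw=\sum_{\Re w<0}\operatorname{Res}\big[\mathcal Y+\Xi(\tilde s,x)\big]\frac{dw}w.\tag{35}$$

We need two local facts. First, at a simple pole of $f_2$ where $f_1$ is regular and $f_1'\ne0$, the function $\Xi(f_1,f_2)$ is regular, with value $1/(12\operatorname{Res}f_2\,df_1)$. In particular $\Xi(s,y)(0)=-1/(12\nu)$. The same expansion at infinity gives $\mathcal Y(\infty)=0$.

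Second, by (15) and (33),
$$\mathcal Y'=-\operatorname*{Res}_{\zeta=w}\frac{\langle(y(\zeta)+B)^{-1}(y(w)+B)^{-1}\rangle\,d\zeta}{(\zeta-w)^2(s(\zeta)-s(w))(x(\zeta)-x(w))}.$$
At a zero of $y'$ we have $y\ne-b_j$ and, by Lemma 1, $s'=x'\ne0$. So $\mathcal Y$ is regular there. Symmetrically, $\Xi(\tilde s,x)-\Xi(x,y)$ is regular at the zeros of $x'$.

It follows that in $\Re w\ge0$ the poles of $\mathcal Y$ lie at zeros of $x'$, with the principal parts of $-\Xi(x,y)$. In $\Re w<0$ the poles of $\Xi(\tilde s,x)$ lie at zeros of $x'$, with the principal parts of $\Xi(x,y)$. Applying the residue theorem to $\mathcal Y\,dw/w$ turns (35) into
$$\frac1{12\nu}+\Xi(x,y)(0)+\sum_{x'=0}\operatorname{Res}\,\Xi(x,y)\frac{dw}w.$$
By Lemma 1, $\Gamma$ encloses $0$ and all zeros of $x'$, but no zero of $y'$. This expression is therefore the right side of (14). ∎

### B. Arbitrary Correlation

Changing the eigenvalues alters each term of $\mathcal R$ by order $n^2$. The next lemma shows that these changes cancel.

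**Lemma 5.** *Fix $\nu$ and let $n\ge n_0(K)$. For positive diagonal matrices of the same sizes satisfying (1),*
$$|\mathcal R(\nu;R,T)-\mathcal R(\nu;R_1,T_1)|\le C_\nu n^{-1/2}\big(\|R-R_1\|_F+\|T-T_1\|_F\big).$$
*Also $|\mathcal R(\nu)|\le C_\nu\sqrt{\min\{p,q\}/n}$.*

*Proof.* Let $Z_j$ be the $j$th column of $Z$, and put $\hat k_j(s)=1-Z_j^\dagger G(s)Z_j$. Then
$$\partial_{T_{jj}}\mathcal K(-n\nu)=-n\nu b_j(1-k_j(0)).$$
Integration by parts in $Z_j$ along $G(s)Z_j$ gives
$$E\big[\hat k_j(s)(\hat g(s)+b_j-\nu/s)\big]=b_j-\nu k_j(0)/s.$$

Take $s=s_j:=s(\tau_j)$, where $y=-b_j$. By (26) and (8), $ds_j/d\nu=1/(\tau_jy'(\tau_j))=\beta_j/V_j$. Also $0<b_js_j\le S$, so $s_j\to0$ with $\nu$. Hence (12) gives $\partial_{T_{jj}}n^2\int_0^\nu\mu=nb_j(\nu-b_js_j)$. Combining these identities,
$$\partial_{T_{jj}}\mathcal R=-nb_js_j\big[k_j(s_j)\varepsilon(\tau_j)+\psi_j(s_j)\big],\qquad \psi_j(s):=\operatorname{cov}(\hat k_j(s),\hat g(s)).$$
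The first term in brackets is $O(n^{-2})$, since $0\le k_j\le1$.

For $d\in\mathbb C^q$, the $\bar Z$-gradient of $\sum_jd_j\hat k_j(s)$ is $-GZ\operatorname{diag}(d)(I-Z^\dagger GZ)$. Its norm is at most $C\|d\|_2$. Duality, (18) and (20) give $\sum_j|\psi_j(s)|^2\le Cn^{-3}$ on $\mathcal D$. Cauchy's formula on a contour around $[0,SK]$ then gives $\sum_j|\psi_j(s_j)|^2\le C_\nu n^{-3}$.

Thus $\sum_j|\partial_{T_{jj}}\mathcal R|^2\le C_\nu/n$. With its counterpart, this proves the first claim. For the second, scale $T$ or $R$ to zero. Then $\mathcal R\to0$ by (23), (27) and symmetry. ∎

*Proof of Theorem 1(ii).* Replacing $(n,R,T)$ by $(kn,R\otimes I_k,T\otimes I_k)$ leaves $F$ unchanged, and Proposition 3 gives $\mathcal R\to F$ as $k\to\infty$. So $F$ inherits the derivative bound in (27) and both bounds of Lemma 5.

Suppose that $|\mathcal R-F|$ stays bounded away from zero along a sequence with $n\to\infty$. The bound in (27) is integrable. After passing to a subsequence, we may therefore replace the values of $\nu$ by one fixed value, at arbitrarily small cost. By Lemma 5, $p/n$ and $q/n$ must stay bounded away from zero.

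Round the eigenvalues of $R$ and $T$ upwards to a fine finite grid in $(0,K]$. By Lemma 5 this again has arbitrarily small cost. Pass to a subsequence along which the multiplicities divided by $n$ converge. Move the $o(n)$ eigenvalues at grid points of limiting weight zero to a point of positive weight, at cost $o(1)$. The resulting sequence contradicts Proposition 3. ∎

## VI. The Tail Distribution via the Saddle Point Method

*Proof of Theorem 2.* Consider any sequence of channels with $N\to\infty$, and any sequence $\nu\ge0$. Since $N\le K^4n^2$, we have $n\to\infty$. Let $t=n\mu(\nu)$ and $Y=(\mathcal I-t)/\sigma(\nu)$, and write $E_\nu$ for the tilted expectation. By (2c) and (6),
$$n^2\sigma^2(\nu)\ge\frac1C\sum_{i,j}\frac1{(a_ib_j+\nu)^2}\ge\frac N{C(1+\nu)^2}.$$

Fix $\theta\ge0$ and put $\nu_1=\nu+\theta/(n\sigma(\nu))$. Then $\nu_1-\nu=o(1+\nu)$. Lemma 2 and (27) give
$$\ln E_\nu e^{-\theta Y}=n^2\int_\nu^{\nu_1}(\nu_1-r)\sigma^2(r)\,dr+\mathcal R(\nu_1)-\mathcal R(\nu)\longrightarrow\frac{\theta^2}2.$$
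After a further tilt by $e^{-Y}$, the MGFs converge in a neighbourhood of zero, so those laws converge to a Gaussian with mean $-1$ and variance one. Removing this tilt against compactly supported test functions shows that $Y$ converges in law to a standard Gaussian.

By the Appendix, the tilted density $f_Y$ of $Y$ is log-concave. Log-concave densities that converge weakly to a continuous density converge to it uniformly [13, Proposition 2]. Thus $f_Y$ tends uniformly to the standard Gaussian density.

Undoing the original tilt gives the exact formula
$$\Pr(\mathcal I\le t)=e^{\mathcal K(-n\nu)+n\nu t}\int_{-\infty}^0e^{zr}f_Y(r)\,dr.$$
The integral is $(1+o(1))e^{z^2/2}Q(z)$. For $z\le1$ this follows from weak convergence. For $z\ge1$ it follows from uniform convergence, since $e^{z^2/2}Q(z)\ge1/(Cz)$. By (4) and $\mu'=-\sigma^2$,
$$\mathcal K(-n\nu)+n\nu t=-I(t)+F(\nu)+o(1).$$
This proves (5). The density of $\mathcal I$ at $t$ is $e^{\mathcal K(-n\nu)+n\nu t}f_Y(0)/\sigma(\nu)$, which gives the second claim. The case $t\ge n\mu(0)$ follows from the convergence of $Y$ at $\nu=0$, because the limiting probability is at least $1/2$. The sequences were arbitrary, so all errors are uniform. ∎

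## VII. Conclusion

For Kronecker-correlated Rayleigh channels with bounded $\|R\|$ and $\|T\|$ and with $\operatorname{tr}R^2\operatorname{tr}T^2\to\infty$, we have determined the outage probability up to a factor $1+o(1)$ at every positive rate. The algebraic system (2) supplies both the exponent and the prefactor, and so takes over the role that the Painlevé equation has in [1]. The results give no rate for the final $o(1)$ term. They do not cover unbounded SNR, line-of-sight components, or large deviations above the mean.

## Appendix: Log-Concavity of the Mutual Information

We work under the original Gaussian law and use the following known fact (see [14]). Suppose a Hermitian $p\times p$ matrix has distinct eigenvalues $\ell_1<\dots<\ell_p$, and $Z_j\sim\mathcal{CN}(0,(nb_j)^{-1}I)$. After adding $Z_jZ_j^\dagger$, the eigenvalues $\ell'$ have density
$$(nb_j)^p\prod_{i<k}\frac{\ell_k'-\ell_i'}{\ell_k-\ell_i}\;e^{-nb_j\sum_i(\ell_i'-\ell_i)}$$
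on the interlacing set $\ell_1<\ell_1'<\ell_2<\dots<\ell_p<\ell_p'$.

Assume first that the $a_i$ are distinct. Order the columns so that $b_1\ge\dots\ge b_q$, and put $b_{q+1}=0$. Let $\ell^{(j)}$ be the spectrum of $A+\sum_{k\le j}Z_kZ_k^\dagger$. The joint density of $\ell^{(1)},\dots,\ell^{(q)}$ is proportional to
$$\prod_{i<k}\big(\ell_k^{(q)}-\ell_i^{(q)}\big)\exp\Big(-n\sum_j(b_j-b_{j+1})\sum_i\ell_i^{(j)}\Big)$$
on the set of interlacing arrays.

Pass to the logarithms of the eigenvalues. The support is convex, the Jacobian is log-linear, and the exponent is concave. The function $\ln(e^{r_1}-e^{r_2})$ is concave on $r_1>r_2$. The joint density is therefore log-concave in these coordinates, in which $\mathcal I=\sum_i\ln(\ell_i^{(q)}/a_i)$ is affine. By Prékopa's theorem [15], marginals of log-concave densities are log-concave, so $\mathcal I$ has a log-concave density.

Repeated $a_i$ follow by a weak limit, since the limiting law is nondegenerate. Exponential tilting preserves the property.
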